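# Kashin's Theorem Has No Sum-of-Squares Certificates of Bounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kashin's theorem on Kolmogorov widths rests on the existence of subspaces of $\mathbb R^N$ of proportional dimension on which the normalized $\ell_1$ and $\ell_2$ norms are equivalent. No explicit example is known. We prove an obstruction that applies to every candidate: for any fixed $D$ and all large $N$, no subspace of proportional dimension has a sum-of-squares certificate of order $D$ for this equivalence with a fixed constant. The squares may be formed from sums of arbitrary functions of $D$ coordinates. For general subspaces our estimate involves the iterated logarithm. If the off-diagonal entries of the orthogonal projector are polynomially small, then certificates of order $N^c$ cannot establish the equivalence even with constant $N^c$.

Both results follow from a theorem of independent interest. Every positive semidefinite matrix that has bounded norm and is entrywise close to the identity is, approximately and up to scaling, the covariance of a sparse pseudo-vector of high degree.

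*AMS classification:* 41A46, 46B07, 90C22.

*Key words and phrases:* Kolmogorov width, Kashin subspace, Constructive proof, Sum of squares, Sparse approximation.

## 1. Introduction

Kashin [10] proved the relation

$$d_m(B^\alpha_s(L_2),L_\infty)\asymp m^{-\alpha/d},\qquad \alpha>d/2, \tag{1.1}$$

by a probabilistic argument. Temlyakov [19] showed that greedy algorithms can replace nonconstructive arguments in $m$-term trigonometric approximation and in discrepancy theory, and he asked for a constructive proof of (1.1). Such a proof has to exhibit a subspace and then verify that it works. We show that a broad class of verifications fails, whichever subspace is exhibited.

For a subspace $X\subset\mathbb R^N$ define its distortion by

$$\Delta(X):=\sup_{0\ne x\in X}N^{1/2}\|x\|_2/\|x\|_1 .$$

Take a subspace that realizes (1.1), restrict it to a grid of $N\asymp m$ points with $N\ge2m$, and pass to the orthogonal complement. This gives $X$ with $\dim X\ge N/2$ and $\Delta(X)\le C$.

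The best published explicit construction of this dimension that we know of is due to Guruswami, Lee and Razborov [7]. It has distortion $(\ln N)^{O(\ln\ln\ln N)}$. Bounded distortion is obtained explicitly in dimension $N^{1-o(1)}$ in [8], and in proportional dimension with $N^\gamma$ random bits in [9].

We express the problem by inequalities. Let $\|y\|_0$ be the number of nonzero coordinates of $y\in\mathbb R^N$, and let dist be the Euclidean distance. For $0<\varepsilon\le1/2$ consider the system

$$N\le\|y\|_2^2\le2N,\qquad \operatorname{dist}(y,X)^2\le\varepsilon^2N,\qquad \|y\|_1\le\varepsilon N,\qquad \|y\|_0\le\varepsilon N. \tag{1.2}$$

It has no solution if $\Delta(X)\le1/(3\varepsilon)$, as one sees by projecting $y$ onto $X$. It has a solution if $\Delta(X)\ge2\varepsilon^{-2}$: take an extremal $x$ with $\|x\|_2^2=2N$ and replace by zero its coordinates of modulus at most $\varepsilon$. Thus bounded distortion means that (1.2) is unsolvable for some fixed $\varepsilon$.

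**Definition 1.1.** A function on $\mathbb R^N$ has *order* $D$ if it is a finite sum of arbitrary functions, each depending on at most $D$ coordinates. Write the five inequalities in (1.2) as $g_k(y)\ge0$, $k=1,\dots,5$. A *certificate of order $D$* for $(X,\varepsilon)$ is an identity

$$-1=\sigma_0(y)+\sum_{k=1}^5g_k(y)\sigma_k(y),\qquad y\in\mathbb R^N, \tag{1.3}$$

in which each $\sigma_k$ is a finite sum of squares of functions of order $D$.

This is the sum-of-squares hierarchy (see [12]), with all functions of few coordinates admitted as auxiliary variables. Absolute values, truncations and indicators of level sets are allowed, and there is no bound on the size of the identity.

The definition also covers the usual polynomial formulation with variables $x\in X$ and $w_i=w_i^2$, and constraints
$$\sum w_i\le\varepsilon N,\qquad \sum(1-w_i)x_i^2\le\varepsilon^2N,\qquad \|x\|_2^2\ge(1-\varepsilon^2)N.$$
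Indeed, substitute $x=Py$ and $w_i=\chi_{\{y_i\ne0\}}$. Here and below $P$ is the orthogonal projector onto $X$.

As an example, let $X$ be the graph of a normalized Hadamard matrix. A termwise estimate gives $\operatorname{dist}(y,X)^2\ge\frac12\|y\|_2^2-N^{-1/2}\|y\|_1^2$. This uncertainty principle yields a certificate of order 2 with $\varepsilon=N^{-1/4}/3$.

Let $\log^*N$ be the number of times the logarithm must be applied to $N$ to reach a number not exceeding 1. Our main result is the following.

**Theorem 1.1.** *Let $X\subset\mathbb R^N$ be any subspace with $\dim X=\kappa N>0$. If $(X,\varepsilon)$ has a certificate of order $D\ge1$, then*

$$\log^*N\le\log^*D+\frac{C}{\kappa\varepsilon^2}$$

*with an absolute constant $C$. In particular, if $D$ and $\varepsilon$ are fixed and $N$ is large, then no subspace of dimension at least $N/2$ has such a certificate.*

For delocalized subspaces we get a polynomial estimate.

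**Theorem 1.2.** *Let $\dim X=\kappa N>0$ and $|P_{ik}|\le\mu$ for $i\ne k$. If $(X,\varepsilon)$ has a certificate of order $D\ge1$, then*

$$\min(N,1/\mu)\le\big(2D/(\kappa\varepsilon)\big)^{C}$$

*with an absolute constant $C$.*

Theorem 1.2 applies with $\mu\le N^{-1/3}$ to the graph of every normalized Hadamard matrix, to the Paley subspaces, and with high probability to a random subspace of dimension $N/2$. For these subspaces and large $N$ there is no certificate with $D\le N^c$ and $\varepsilon\ge N^{-c}$.

Both theorems remain true if $\operatorname{dist}(y,X)$ is replaced by $\|\Phi y\|_2$, where $\ker\Phi=X$ and $\|\Phi\|\le1$. The reason is that $\operatorname{dist}(y,X)^2-\|\Phi y\|_2^2$ is a sum of squares of linear forms. Hence they also obstruct certificates of the lower restricted isometry inequality at linear sparsity.

We derive these results from the next theorem. It says that sums of squares of low degree cannot rule out a sparse random vector with a given delocalized covariance.

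**Theorem 1.3.** *There is an absolute constant $C_*$ with the following property. Let $K\ge C_*$ be an integer, let $N\ge K^{C_*}$, and let a symmetric $N\times N$ matrix $\Sigma$ satisfy*

$$0\preceq\Sigma\preceq KI,\qquad |\Sigma_{ik}-\delta_{ik}|\le K^{-C_*}\quad\text{for all }i,k.$$

*Then there is a linear functional $\mathcal E$ on the functions of $\zeta\in\{0,\pm1\}^N$, with $\mathcal E1=1$, such that for every polynomial $f$ of degree at most $K$ and every symmetric matrix $M$ we have $\mathcal Ef^2\ge0$ and*

$$\big|\mathcal E\big[(K\zeta^TM\zeta-\operatorname{tr}M\Sigma)f^2\big]\big|\le C_*K^{-1/2}N\|M\|\,\mathcal Ef^2. \tag{1.4}$$

The case $M=I$ says that $\zeta$ behaves as if it had about $N/K$ nonzero coordinates.

We now compare these results with earlier work. Certificates for the distortion of random subspaces are studied in [4] and [6], and worst-case hardness of approximation in [3]. Sum-of-squares lower bounds of polynomial degree for related random problems are proved in [5] and [18]. Results of this kind leave open whether a specially designed subspace has a certificate, which is what a construction needs.

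The closest predecessors of Theorem 1.3 are the extension theorems on the cube $\{\pm1\}^N$ of Mohanty, Raghavendra and Xu [16], in degree 4, and of Kunisky [11]. Kunisky uses sums over forests. He needs further incoherence conditions, for instance that the entrywise square of $\Sigma$ be close to $I$ in operator norm, and his degree is at most logarithmic in the incoherence parameter. Theorem 1.3 concerns sparse vectors, needs no such conditions, and gives polynomial degree.

Our proof first treats a sparse vector as a gas of signed particles, any number of which may occupy one coordinate. We define its moments by a truncated graph expansion of the kind used for ionic solutions [14]. We then factor the moment matrix along minimum vertex separators, an idea due to Barak et al. [2]. For the gas this factorization is exact before truncation, and this is what makes a deterministic argument possible.

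Sections 2 and 3 carry out this plan. In Section 4 we remove multiple occupation and prove Theorem 1.3. In Section 5 we approximate an arbitrary projector by a sparse matrix times a matrix with nearly orthonormal rows, and prove Theorems 1.1 and 1.2.

We do not settle the problem of constructing Kashin subspaces. Our theorems do not exclude proofs of other kinds, and for general subspaces Theorem 1.1 gives no information when $D$ is as large as $\ln N$.

## 2. Diagrams and Their Norms

In Sections 2 and 3, $H\ge2$ is an integer, $1/H\le\lambda\le1$, and $W$ is a symmetric $N\times N$ matrix with

$$\|W\|\le H,\qquad I+W\succeq H^{-1}I,\qquad |W_{ik}|\le\mu:=H^{-C_0}. \tag{2.1}$$

Here $C_0$ is a sufficiently large absolute constant. The constants in $O(\cdot)$ are absolute and do not depend on $C_0$.

Let $\Omega:=\{1,\dots,N\}\times\{\pm1\}$, each point having mass $\lambda$. Put

$$w\big((i,\sigma),(k,\sigma')\big):=\sigma\sigma'W_{ik}/(2\lambda).$$

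The integral operator $w$ on $L_2(\Omega)$ acts as $W$ on functions that are odd in $\sigma$, and vanishes on even ones. Therefore $I+w\succeq H^{-1}I$ and

$$\|w\|\le H,\qquad \|w(\omega,\cdot)\|_{L_2}\le H^2,\qquad |w(\omega,\omega')|\le H\mu. \tag{2.2}$$

**Definition 2.1.** A finite simple graph with a set of distinguished vertices, called roots, is *admissible* if:

(a) every vertex that is not a root has degree at least 3;

(b) every component contains a root, and this remains true after deletion of any one vertex.

A *diagram* is a graph $G$ with vertex set $V$ and subsets $A,B\subset V$, possibly overlapping, such that $G$ is admissible with roots $A\cup B$ and every component meets both $A$ and $B$. The empty graph is allowed.

Add two adjacent vertices $s,t$, and join $s$ to $A$ and $t$ to $B$. For nonempty $G$, condition (b) and the condition on components together say that the enlarged graph is 2-connected. Equivalently, every vertex of $G$ lies on a simple path from $A$ to $B$. Paths with one vertex are allowed.

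A *separator* is a set of vertices meeting every path from $A$ to $B$. Let $r(G)$ be the least size of a separator. By Menger's theorem there are $r(G)$ disjoint paths, each meeting $A$ only at its first vertex and $B$ only at its last. We call them Menger paths. Denote

$$\delta(G):=|A|+|B|-2r(G).$$

A *link* is a component consisting of a single edge between $A\setminus B$ and $B\setminus A$. Define $T_G:L_2(\Omega^B)\to L_2(\Omega^A)$ by

$$\langle F,T_GF'\rangle:=\int_{\Omega^V}F(\omega_A)F'(\omega_B)\prod_{uv\text{ an edge}}w(\omega_u,\omega_v)\,d\omega .$$

**Lemma 2.1.** *If a diagram $G$ has $e$ edges and $l$ links, then*

$$\|T_G\|\le H^{2e}\mu^{((e-l)/63-\delta(G))_+}. \tag{2.3}$$

**Proof.** The operator is a tensor product over components, so we may assume $l=0$. If a nonroot vertex has odd degree, summation over its sign gives $T_G=0$. We may therefore assume that nonroot vertices have degree at least 4.

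*Step 1: an ordering.* Fix Menger paths and write $\delta=\delta(G)$. Call a vertex *exceptional* if it belongs to $A$ and starts none of these paths, or belongs to $B$ and ends none of them. There are at most $\delta$ exceptional vertices.

The vertices of a 2-connected graph with an edge $st$ can be ordered with $s$ first and $t$ last so that every other vertex has an earlier and a later neighbor [13]. Hence we can order $V$ so that each vertex outside $A$ has an earlier neighbor and each vertex outside $B$ has a later one. Move the nonexceptional vertices of degree 1 in $B\setminus A$ to the end. Their neighbors are distinct and lie outside $B$, so the stated property is preserved.

For $u\notin B$ let $\pi u$ be the last neighbor of $u$, and let $J:=\pi(V\setminus B)\setminus A$. We *keep* all the edges $\{u,\pi u\}$. For each $v\notin A\cup J$ we also keep one edge from $v$ to an earlier neighbor. Let $F$ be the number of edges that are not kept. Then

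$$e-F=|V\setminus A|+|V\setminus B|-|J|. \tag{2.4}$$

*Step 2: the operator estimate.* As in [15], we evaluate the integral one vertex at a time. Start with a function of $\omega_A$. At a vertex $v$, introduce the variable $\omega_v$ if $v\notin A$, multiply by $w(\omega_u,\omega_v)$ for all earlier neighbors $u$, and integrate over those $\omega_u$ with $\pi u=v$. At the end we have a function of $\omega_B$.

If $v\in J$, we introduce $\omega_v$ and integrate over one such $\omega_u$ simultaneously, which applies the operator $w$. Every other kept edge either introduces one variable or integrates one out, and costs at most $\max_\omega\|w(\omega,\cdot)\|_{L_2}$. An edge that is not kept is a multiplication operator. By (2.2),
$$\|T_G\|\le H^{2e}\mu^F.$$

*Step 3: counting.* Let $\tau_v$ be $4$, $2$ or $0$ according as $v$ belongs to none, one or both of $A,B$. Put $x:=\sum_v(\deg v-\tau_v)_+$. By (2.4),

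$$F=\tfrac12\sum_v(\deg v-\tau_v)+|J|.$$

The negative terms come only from vertices of degree 1 in the symmetric difference of $A$ and $B$. Map the nonexceptional ones into $J$ by $a\mapsto\pi a$ for $a\in A$, and $b\mapsto b$ for $b\in B$. This map is injective, because the Menger paths are disjoint and there are no links. Consequently,

$$F\ge\tfrac12(x+|J|-\delta). \tag{2.5}$$

*Mark* a vertex $v$ if it is exceptional, belongs to $J$, or has $\deg v>\tau_v$. The degrees of the marked vertices sum to at most $5(x+|J|+\delta)$.

An unmarked vertex in the range of $\pi$ belongs to $A\setminus B$ and has degree 2. It has exactly one earlier neighbor, and its Menger path gives it a neighbor outside $A$. Therefore $\pi u,\pi^2u,\pi^3u$ cannot all be unmarked. So each $u\notin B$ reaches a marked vertex under iteration of $\pi$ in one, two or three steps. The number of steps and the last edge determine $u$. Thus

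$$|V\setminus B|\le15(x+|J|+\delta).$$

Also $|V\setminus A|\le|V\setminus B|+\delta$. Now (2.4) and (2.5) give $e-F\le62(F+\delta)$, whence $F\ge e/63-\delta$. ■

Call a diagram *middle* if $|A|=|B|=r(G)$. Call it *left* if $B$ spans no edge, every vertex outside $B$ is joined to $A\setminus B$ in $G-B$, and $B$ is the only separator of size at most $|B|$. Interchanging $A$ and $B$ defines *right* diagrams.

In a left diagram $|A|\ge|B|$, with equality only if $A=B=V$. Moreover, every $v\in B\setminus A$ has degree at least 2, since otherwise replacing $v$ by its neighbor would give another separator. In particular, a left diagram has no links.

Two diagrams are *glued* by identifying the set $B$ of the first with the set $A$ of the second through a bijection. The following lemma is a version of the decomposition in [2].

**Lemma 2.2.** *Gluing a left, a middle and a right diagram gives a diagram. Every diagram has exactly one such decomposition.*

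**Proof.** Let $G$ be a diagram. For $U\subset V\setminus B$ let $\partial U$ consist of the vertices outside $U$ that belong to $A$ or have a neighbor in $U$. This set is a separator, and every minimum separator has this form. The function $|\partial U|$ is submodular, so it has a least minimizer $U$. Put $S:=\partial U$. By minimality, $U$ is the set reachable from $A\setminus S$ in $G-S$. Define $U',S'$ in the same way, starting from $B$.

The set $U$ is contained in the set reachable from $A\setminus S'$ in $G-S'$. It is therefore disjoint from $U'\cup S'$, and symmetrically $U'$ is disjoint from $U\cup S$. We split $G$ into three parts:

- the vertices $U\cup S$ and the edges meeting $U$, with root sets $A,S$;
- the graph $G-U-U'$, with root sets $S,S'$;
- the vertices $U'\cup S'$ and the edges meeting $U'$, with root sets $S',B$.

Each Menger path splits into three corresponding segments, and these paths cover $S\cup S'$. A nonroot vertex of a part is a nonroot vertex of $G$ and has the same neighbors in $G$ as in the part. So a violation of (a) or (b) in a part would be a violation in $G$. Every component of a part contains a segment, and thus meets both of its root sets. Hence the parts are diagrams, and the second is middle.

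A separator of the first part of size at most $|S|$ is a minimum separator of $G$ whose reachable set lies in $U$. It must equal $S$. So the first part is left, and similarly the third is right.

Conversely, glue three such diagrams along sets $S,S'$. No multiple edges arise, because $S$ spans no edge in the left diagram and $S'$ spans none in the right one. A simple path between the root sets of one part extends to a simple path from $A$ to $B$ by Menger paths of the other parts.

A nonroot vertex in $S$ has at least two edges in the left part. It has one more on the continuation of its Menger path. The same holds for $S'$, so we obtain a diagram. The Menger paths show that $S$ is a minimum separator. The separator given by the least minimizer lies in the left part and separates $A$ from $S$, so it equals $S$. The same holds for $S'$, which proves uniqueness. ■

## 3. A Positive Functional for a Gas of Particles

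For a function $a$ on $\Omega$ define the polynomial

$$\Psi(a):=\sum_G\frac1{|\operatorname{Aut}G|}\int_{\Omega^V}\prod_{v\text{ a root}}a(\omega_v)\prod_{uv}w(\omega_u,\omega_v)\,d\omega.$$

The sum is over isomorphism classes of nonempty connected admissible graphs with at most $254H$ edges. Isomorphisms always preserve the distinguished sets. The only such graph with one root is a single vertex.

Define a linear functional $\mathcal E$ on polynomials in the variables $n=(n_\omega)_{\omega\in\Omega}$ by the identity of formal power series

$$\mathcal E\prod_\omega(1+a(\omega))^{n_\omega}=\exp\Psi(a). \tag{3.1}$$

Then $\mathcal E1=1$ and $\mathcal En_\omega=\lambda$. For $W=0$ this is the expectation over independent Poisson variables. Put $z_i:=n_{(i,1)}-n_{(i,-1)}$. For a multi-index $k$ we write $\binom nk:=\prod_\omega\binom{n_\omega}{k_\omega}$.

**Theorem 3.1.** *Assume (2.1). Then:*

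(i) *$\mathcal Eg^2\ge0$ whenever $\deg g\le H$.*

(ii) *If $\deg g_j\le d_j$, $d_j\ge1$, and $d:=\sum_jd_j\le H$, then*
$$|\mathcal E(g_1\cdots g_m)|\le H^{O(d)}\prod_j(\mathcal Eg_j^2)^{1/2}.$$

(iii) *$0\le\mathcal E\binom nk\le2\lambda^{|k|}/k!$ for $|k|\le H$.*

(iv) *$\|\mathcal Ezz^T-2\lambda(I+W)\|\le2\lambda/H$.*

(v) *Let $q=n^TMn+\sum c_\omega n_\omega+c$, where $M$ is symmetric, $\|M\|\le2$ and $|c_\omega|\le2$. Then $\mathcal E(q-\mathcal Eq)^2\le H^{O(1)}N$.*

**Proof.** *Step 1: the moment operator.* Let $\mathcal F_k$ be the space of symmetric functions in $L_2(\Omega^k)$, and let $\mathcal F_{\le d}:=\bigoplus_{k\le d}\mathcal F_k$. Put

$$E_a:=e^{-\Psi(a)}\prod_\omega(1+a(\omega))^{n_\omega}.$$

Define a linear map $f\mapsto\hat f$ by sending $a^{\otimes k}/\sqrt{k!}$ to the part of $E_a$ that is homogeneous of degree $k$ in $a$. Comparison of leading terms shows that it maps $\mathcal F_{\le d}$ bijectively onto the polynomials of degree at most $d$. By (3.1),

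$$\mathcal E(E_aE_b)=\exp\big(\Psi(a+b+ab)-\Psi(a)-\Psi(b)\big). \tag{3.2}$$

In the exponent each root carries $a$, $b$ or $ab$, and both letters occur. The exponent is therefore a sum over connected diagrams.

Call a graph *small* if each component has at most $254H$ edges. With $\Pi$ denoting symmetrization, put

$$[G]:=\frac{\sqrt{|A|!\,|B|!}}{|\operatorname{Aut}G|}\,\Pi T_G\Pi .$$

Fix $1\le d\le H$ and work on $\mathcal F_{\le d}$. Expanding (3.2) gives

$$\mathcal E(\hat f\hat g)=\langle f,\mathcal Kg\rangle,\qquad \mathcal K:=\sum_{G\text{ a small diagram}}[G].$$

All the diagrams we use have $e=O(H^2)$ edges. Their isolated vertices lie in $A\cap B$ and can be permuted by automorphisms, and there are at most $2e$ other vertices. Hence

$$\|[G]\|\le H^{2e}\|T_G\|. \tag{3.3}$$

For given $|A|$, $|B|$ and $e$ there are $H^{O(e)}$ diagrams.

*Step 2: factorization.* Let $\mathcal L$ and $\mathcal Q$ be the sums of $[G]$ over small left and small middle diagrams. In a product of two terms, the factor $r!\,\Pi$ at the common boundary of size $r$ is the sum over all $r!$ gluings. Gluing corresponds to composition of the operators $T_G$.

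By Lemma 2.2, the automorphisms of a diagram are the compatible triples of automorphisms of its parts. The orbit–stabilizer formula then shows that $\mathcal L\mathcal Q\mathcal L^*$ is the sum of $[G]$ over the diagrams whose three parts are small.

This sum and $\mathcal K$ both contain every diagram with at most $254H$ edges. For the remaining diagrams $l\le H$ and $\delta\le2H$, so the exponent of $\mu$ in (2.3) is at least $e/126$. Therefore

$$\|\mathcal K-\mathcal L\mathcal Q\mathcal L^*\|\le\sum_{e>254H}H^{O(e)}\mu^{e/126}. \tag{3.4}$$

*Step 3: the factors.* The operator $\mathcal L$ is block triangular, with identity blocks on the diagonal. For $k>r$, Lemma 2.1 and (3.3) bound its block from $\mathcal F_r$ to $\mathcal F_k$ by

$$\sum_eH^{O(e)}\mu^{(e/63-(k-r))_+}\le H^{O(k-r)}.$$

A block of the inverse is a sum over at most $2^d$ decreasing chains of indices. Thus $\|\mathcal L^{-1}\|\le H^{O(d)}$.

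The operator $\mathcal Q$ is block diagonal. Put $\Theta:=I+w$. Summing first over isolated vertices and links, we write its $r$th block as

$$\Theta^{\otimes r}+\sum_G\frac{r!}{(r-k)!\,|\operatorname{Aut}G|}\,\Pi\big(T_G\otimes\Theta^{\otimes(r-k)}\big)\Pi. \tag{3.5}$$

Here $G$ runs over nonempty small middle diagrams without isolated vertices or links, and $k=|A|\le\min(r,2e)$. Multiply the sum on both sides by $(\Theta^{-1/2})^{\otimes r}$. By Lemma 2.1 the result has norm at most

$$\sum_{e\ge1}H^{O(e)}\mu^{e/63}\le\tfrac12.$$

So $\mathcal Q\succeq\frac12H^{-d}I$, and $\mathcal L\mathcal Q\mathcal L^*\succeq H^{-O(d)}I$. For large $C_0$ the right side of (3.4) is less than half of this lower bound. We conclude that

$$\mathcal E\hat f^2\ge H^{-O(d)}\|f\|^2,\qquad f\in\mathcal F_{\le d}. \tag{3.6}$$

This proves (i).

*Step 4: products.* We claim that for $f_j\in\mathcal F_{k_j}$ with $k:=\sum k_j\le2H$,

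$$|\mathcal E(\hat f_1\cdots\hat f_m)|\le H^{O(k)}\prod_j\|f_j\|. \tag{3.7}$$

As in (3.2), the left side expands over small admissible graphs with root sets $A_1,\dots,A_m$, where $|A_j|=k_j$ and each component meets at least two of these sets. There are $H^{O(e+k)}$ such graphs with $e$ edges, and their coefficients are $H^{O(k)}$.

For each component let $A$ be its intersection with the first $A_j$ that it meets, and let $B$ be its intersection with the union of the later ones. This makes it a diagram. We regard it as an operator from its arguments of $f_j$ to its arguments of the later functions. If a root belongs to several later sets, its variable must be copied, and each copy costs $\lambda^{-1/2}$.

Now process $j=1,\dots,m$ in turn. Contract $f_j$ with the arguments already produced for it, and apply to its remaining arguments the operators of the components starting at $j$. By the Cauchy–Schwarz inequality, the $L_2$ norm of a contraction is at most the product of the norms. Lemma 2.1 therefore bounds the total by

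$$\sum_eH^{O(e+k)}\mu^{(e/63-2k)_+}\prod_j\|f_j\|,$$

which gives (3.7). Together with (3.6), this proves (ii).

*Step 5: the remaining assertions.* By (3.1), $\mathcal E\binom nk$ equals $\lambda^{|k|}/k!$ times a sum over small admissible graphs with $|k|$ labeled roots placed at fixed points of $\Omega$. The edgeless graph contributes 1. For any other graph take both $A$ and $B$ to be the set of all roots. Then $l=\delta=0$, and $T_G$ is multiplication by the integral in question. By Lemma 2.1 these graphs contribute at most $\sum_{e\ge1}H^{O(e)}\mu^{e/63}\le1$ in absolute value. This proves (iii).

The block of $\mathcal K$ on $\mathcal F_1$ is (3.5) with $r=1$, and it differs from $\Theta$ by at most $1/H$ in norm. Apply this to $f(i,\sigma)=\sigma c_i$. Then $\hat f=\sum c_iz_i$ and $\|f\|^2=2\lambda\|c\|_2^2$, which gives (iv).

Finally, $\hat f=\sum f(\omega)(n_\omega-\lambda)$ for $f\in\mathcal F_1$, and for $f\in\mathcal F_2$,

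$$\sqrt2\,\hat f=\sum_{\omega,\omega'}f(\omega,\omega')(n_\omega n_{\omega'}-\delta_{\omega\omega'}n_\omega-2\lambda n_\omega)+\text{const}.$$

Hence $q-\mathcal Eq=\hat f$ for some $f\in\mathcal F_1\oplus\mathcal F_2$ with $\|f\|=O(\sqrt N)$. Now (3.7) gives (v). ■

## 4. Sparse Pseudo-vectors with Prescribed Covariance

In this section we prove Theorem 1.3. All estimates are for $K$ larger than an absolute constant. Put

$$H:=K^5,\qquad \lambda:=\frac1{2K},\qquad \eta:=\lambda^2,\qquad R:=\lfloor K^4/3\rfloor,\qquad W:=(1-\lambda)(\Sigma-I).$$

Condition (2.1) holds if $C_*$ is large. Let $\mathcal E$ be the functional of Section 3. We first show that it behaves as if the $n_\omega$ were integers in $[0,R]$.

**Lemma 4.1.** *Let $\varphi$ and $g$ be polynomials in $n$ of degree at most $5K^3$. Suppose that $\varphi$ depends only on the variables in a set $S$ with $|S|\le2K$. Suppose also that $H^{-K}\le\varphi\le H^K$ at all nonnegative integer points with $|n|:=\sum_{\omega\in S}n_\omega\le R$. Then $\mathcal E(\varphi g^2)\ge0$.*

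**Proof.** Let $s$ be the Newton polynomial of total degree at most $R/4$ that interpolates $(\varphi-H^{-K})^{1/2}$ at the nonnegative integer points with $|n|\le R/4$. Its coefficient at $\binom nk$ has modulus at most $2^{|k|}H^{K/2}$. Hence $|s(n)|\le3^RH^{K/2}$ at the nonnegative integer points with $|n|\le R$.

The polynomial $\psi:=\varphi-H^{-K}-s^2$ has degree at most $R/2$ and vanishes at the interpolation points. So the Newton expansion of $\psi^2$ contains only terms with $R/4<|k|\le R$, and its coefficients are at most $C^RH^{2K}$ in modulus. By Theorem 3.1(iii),

$$\mathcal E\psi^2\le2C^RH^{2K}\sum_{j>R/4}\frac{(2K)^j}{j!}\le e^{-2R}.$$

The Cauchy–Schwarz inequality and Theorem 3.1(i),(ii) give

$$|\mathcal E(\psi g^2)|\le e^{-R}H^{O(K^3)}\mathcal Eg^2\le H^{-K}\mathcal Eg^2 .$$

Therefore $\mathcal E(\varphi g^2)\ge\mathcal E(sg)^2\ge0$. ■

**Proof of Theorem 1.3.** *Step 1: Boolean variables.* We use a Chebyshev polynomial of degree about $\sqrt R$, as in [17]. With $m:=K^2$ put

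$$p(t):=\tfrac12-(\tfrac12-\eta)\,T_m\big(1-(1-\cos(\pi/m))t\big).$$

Then $p(0)=\eta$, $p(1)=1-\eta$, and $\eta\le p\le1-\eta$ on $[0,R]$.

Adjoin variables $b_\omega$ with $b_\omega^2=b_\omega$. To extend $\mathcal E$ to a polynomial in $(n,b)$, make it multilinear in $b$, substitute $p_\omega:=p(n_\omega)$ for $b_\omega$, and apply $\mathcal E$. Put

$$\zeta_i:=b_{(i,1)}-b_{(i,-1)}.$$

This defines $\mathcal E$ on all functions of $\zeta\in\{0,\pm1\}^N$.

Let $f$ have degree at most $K+1$ in $b$ and at most $2K^3$ in $n$. Write

$$f=\sum_Sf_S(n)\prod_{\omega\in S}(b_\omega-p_\omega),\qquad v_S:=\prod_{\omega\in S}p_\omega(1-p_\omega).$$

Then $\deg f_S\le4K^3$, and for every polynomial $h(n)$,

$$\mathcal E(hf^2)=\sum_S\mathcal E(hv_Sf_S^2). \tag{4.1}$$

We have $K^{-3K}\le v_S\le1$ on $[0,R]^S$. Lemma 4.1, applied to $v_S-H^{-K}$ and to $2-v_S$, gives

$$H^{-K}\mathcal Eg^2\le\mathcal E(v_Sg^2)\le2\,\mathcal Eg^2,\qquad g=g(n),\quad\deg g\le5K^3. \tag{4.2}$$

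In particular $\mathcal Ef^2\ge0$ for all such $f$. From now on $f$ is a polynomial of degree at most $K$ in $b$ alone.

*Step 2: concentration.* Let $q$ be as in Theorem 3.1(v). Put $\bar q:=q-\mathcal Eq$, $k:=K^3$, and $u_j:=\mathcal E(\bar q^{2j}f^2)$. By (4.1), (4.2) and Theorem 3.1(ii),(v),

$$u_k\le2\sum_S\mathcal E(\bar q^{2k}f_S^2)\le H^{O(k)}N^k\sum_S\mathcal Ef_S^2\le H^{O(k)}N^ku_0 .$$

The Cauchy–Schwarz inequality gives $u_j^2\le u_{j-1}u_{j+1}$ for $0<j<k$. Hence $u_1\le H^{O(1)}Nu_0$. Since $N\ge K^{C_*}$,

$$|\mathcal E(\bar qf^2)|\le H^{O(1)}\sqrt N\,\mathcal Ef^2\le\lambda^2N\,\mathcal Ef^2. \tag{4.3}$$

*Step 3: comparison of $b$ and $n$.* Fix $\omega$ and write $f=f'+f''$, where $f''$ collects the terms with $\omega\in S$. Expanding in $b$, we find

$$\mathcal E[(b_\omega-n_\omega)^2f'^2]=\sum_{S\not\ni\omega}\mathcal E[\xi(n_\omega)v_Sf_S^2],$$

$$\mathcal E[(b_\omega-n_\omega)^2f''^2]=\sum_{S\ni\omega}\mathcal E[\tilde\xi(n_\omega)v_Sf_S^2],$$

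where

$$\xi(t):=p(t)(1-t)^2+(1-p(t))t^2,\qquad \tilde\xi(t):=(1-p(t))(1-t)^2+p(t)t^2 .$$

Put $h(t):=2\eta+2t(t-1)$. At the integers in $[0,R]$ we have $h-\xi\ge\eta$ and $0\le\tilde\xi\le R^2$. Apply Lemma 4.1 to $(h-\xi)v_S$, $hv_S$ and $(2R^2-\tilde\xi)v_S$. Using (4.1) and the identity $f^2=2f'^2+2f''^2-(f'-f'')^2$, we obtain

$$\mathcal E[(b_\omega-n_\omega)^2f^2]\le2\,\mathcal E[h(n_\omega)f^2]+4R^2\sum_{S\ni\omega}\mathcal E(v_Sf_S^2).$$

Sum this over $\omega$. The last terms add up to at most $4R^2K\,\mathcal Ef^2$. By Theorem 3.1(iii), $\mathcal E\sum_\omega h(n_\omega)\le12\lambda^2N$, so (4.3) yields

$$\mathcal E\big[\|b-n\|_2^2f^2\big]\le C\lambda^2N\,\mathcal Ef^2. \tag{4.4}$$

*Step 4: conclusion.* We may assume $\|M\|=1$. The two quadratic forms

$$\lambda^{1/2}\|z\|_2^2+4\lambda^{-1/2}\|b-n\|_2^2\pm(\zeta^TM\zeta-z^TMz)$$

are nonnegative, so they are sums of squares of linear forms in $(n,b)$. By Theorem 3.1(iv) and (4.3), $\mathcal E[\|z\|_2^2f^2]\le5\lambda N\,\mathcal Ef^2$. Together with (4.4), this gives

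$$|\mathcal E[(\zeta^TM\zeta-z^TMz)f^2]|\le C\lambda^{3/2}N\,\mathcal Ef^2 .$$

The matrix $I+W-\Sigma=\lambda(I-\Sigma)$ has trace norm at most $3\lambda N$. Using Theorem 3.1(iv) and (4.3) once more, we get

$$|\mathcal E[(z^TMz-2\lambda\operatorname{tr}M\Sigma)f^2]|\le C\lambda^2N\,\mathcal Ef^2 .$$

Adding the last two estimates and multiplying by $K=1/(2\lambda)$ gives (1.4). ■

## 5. Applications to Subspaces of Small Distortion

For matrices with $N$ rows we write

$$\langle Y,Y'\rangle:=N^{-1}\operatorname{tr}Y^TY',\qquad |Y|:=\langle Y,Y\rangle^{1/2},\qquad \|Y\|_*:=\max_i\sum_k|Y_{ik}|.$$

The norm $\|\cdot\|_*$ is submultiplicative, and on symmetric matrices it dominates the operator norm. Let $P_0:=(P,0)$, a matrix of size $N\times2N$. Call an $N\times N$ matrix *$s$-sparse* if its operator norm is at most $s$ and it has at most $s$ nonzero entries in each row and each column.

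**Lemma 5.1.** *There is an absolute constant $C_1$ with the following property. Let $\dim X=\kappa N>0$, let $s\ge C_1D/(\kappa\varepsilon)$ be an integer, and put $K:=s^{12}$. Suppose that*

$$|P_0-ZU|\le\varepsilon\sqrt\kappa/10,$$

*where $Z$ is $s$-sparse, and $N$ and $\Sigma:=UU^T$ satisfy the hypotheses of Theorem 1.3. Then $(X,\varepsilon)$ has no certificate of order $D$.*

**Proof.** Take $\mathcal E$ from Theorem 1.3 and substitute $y:=\gamma Z\zeta$ in (1.3), where $\gamma^2:=3K/(2\kappa)$. A function of order $D$ becomes a polynomial $f$ of degree at most $2sD$ on $\{0,\pm1\}^N$. It suffices to prove $\mathcal E(g_kf^2)\ge0$ for all such $f$ and $k=1,\dots,5$. Applying $\mathcal E$ to (1.3) then gives $-1\ge0$.

Use (1.4) with $M=Z^TZ$ and with $M=Z^T(I-P)Z$. The corresponding mean values of $\|y\|_2^2$ and $\operatorname{dist}(y,X)^2$ are

$$\frac{3N}{2\kappa}|ZU|^2\in[1.2N,1.82N],\qquad \frac{3N}{2\kappa}|(I-P)ZU|^2\le0.015\,\varepsilon^2N.$$

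Here we used $|P_0|=\sqrt\kappa$. In both cases the error is at most

$$\tfrac32C_*\kappa^{-1}s^{-4}N\,\mathcal Ef^2\le0.1\,\varepsilon^2N\,\mathcal Ef^2.$$

This settles the first three constraints.

Each of the functions

$$s\|\zeta\|_2^2-\|y\|_0,\qquad \gamma s^2\|\zeta\|_2^2-\|y\|_1$$

is a sum of nonnegative functions of at most $s$ coordinates of $\zeta$. It is therefore a sum of squares of polynomials of degree at most $2s$. We have $2s(D+1)\le K$, and (1.4) gives $\mathcal E(\|\zeta\|_2^2f^2)\le3NK^{-1}\mathcal Ef^2$. The last two constraints follow, because $3s/K\le\varepsilon$ and $3\gamma s^2/K\le\varepsilon$. ■

**Proof of Theorem 1.2.** Put $\tau:=\kappa\varepsilon^2/100$. Let $Z$ be diagonal, with $Z_{ii}=\sqrt{P_{ii}}$ if $P_{ii}\ge\tau$ and $Z_{ii}=0$ otherwise. If $P_{ii}\ge\tau$, let the $i$th row of $U$ be the normalized $i$th row of $P_0$. Choose the other rows of $U$ orthonormal and orthogonal to these. Then

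$$|P_0-ZU|^2\le\tau,\qquad \|\Sigma\|\le1/\tau,\qquad |\Sigma_{ik}-\delta_{ik}|\le\mu/\tau.$$

Take $s:=\lceil C_1D/(\kappa\varepsilon)\rceil$, so that $1/\tau\le K$. Lemma 5.1 excludes a certificate whenever $\min(N,1/\mu)\ge K^{C_*+1}$. ■

A general projector has entries of many different sizes. We need a factorization in which the inner products of distinct rows of $U$ are much smaller than a fixed power of the inverse sparsity of $Z$. We find one by a pigeonhole argument over rapidly growing scales, in the spirit of the strong regularity lemma [1].

**Lemma 5.2.** *There is an absolute constant $C_2$ with the following property. Let $r\ge1$ be an integer, $t_0\ge C_2^r$, and $t_{j+1}:=\exp(t_j^3)$. For every orthogonal projector $P$ there are an index $0\le j<r$, an $\exp(3t_j^2)$-sparse matrix $Z$, and an $N\times2N$ matrix $U$ such that*

$$|P_0-ZU|\le8r^{-1/2},\qquad \|U\|\le3^r,\qquad |(UU^T)_{ik}-\delta_{ik}|\le2t_{j+1}^{-1/2}.$$

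**Proof.** *Step 1: choice of scale.* Let $\mathcal W(t)$ be the set of symmetric matrices $W$ such that $|W_{ik}|\le m_i+m_k$ for some $m_i\ge0$ with $\sum m_i\le N/t$. It is a compact convex neighborhood of zero, and for symmetric $S$,

$$\max_{W\in\mathcal W(t)}\langle S,W\rangle=2\|S\|_*/t. \tag{5.1}$$

For $0\le j\le r$ put

$$\beta_j:=\max\{2\langle P_0,U\rangle:\ \|U\|\le3^{r-j},\ UU^T-I\in\mathcal W(t_j)\}.$$

These numbers lie in $[0,3]$ and do not increase. Fix $j<r$ with $\beta_j-\beta_{j+1}\le3/r$.

Let $U_1$ be the left half of $U$. The problem defining $\beta_j$ is convex in the variables $U_1$ and $\Sigma=UU^T$, which range over $U_1U_1^T\preceq\Sigma\preceq9^{r-j}I$. At $U=(I,0)$ the matrix $\Sigma-I$ is interior to $\mathcal W(t_j)$. By Lagrange duality and (5.1), there is a symmetric $S$ such that

$$\Lambda(U):=2\langle P_0,U\rangle-\langle S,UU^T-I\rangle+2\|S\|_*/t_j\le\beta_j \tag{5.2}$$

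whenever $\|U\|\le3^{r-j}$. Taking $U=(I,0)$ gives $\|S\|_*\le3t_j/2$.

Now let $U$ be a maximizer for $\beta_{j+1}$. By (5.1), $\Lambda(U)\ge\beta_{j+1}$.

*Step 2: a correction step.* Put $h(x):=\min(1,2/|x|)$ and $\varphi(x):=xh(x)$. Define

$$Y:=P_0-SU,\qquad U':=U+\tfrac12h(S)Y.$$

Then $\|U'\|\le2\|U\|+\frac12\le3^{r-j}$, so (5.2) applies to $U'$. Hence

$$\frac3r\ge\Lambda(U')-\Lambda(U)=\big\langle Y,\big(h(S)-\tfrac14Sh(S)^2\big)Y\big\rangle\ge\tfrac12|h(S)Y|^2 .$$

In other words,

$$|h(S)P_0-\varphi(S)U|\le\sqrt{6/r}. \tag{5.3}$$

*Step 3: functions of $S$.* Let $\psi$ be a 1-Lipschitz function bounded by 2. Convolution with a Jackson kernel gives an entire function $\tilde\psi$ of exponential type $t_j/2$ such that $|\tilde\psi|\le2$ and $|\psi-\tilde\psi|\le C/t_j$ on $\mathbb R$. Bernstein's inequality gives $|\tilde\psi^{(k)}(0)|\le2(t_j/2)^k$. Summing the Taylor series, we obtain

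$$\|\psi(S)-\tilde\psi(S)\|\le C/t_j,\qquad \|\tilde\psi(S)\|_*\le2e^{3t_j^2/4}\le s_0:=e^{t_j^2}. \tag{5.4}$$

Apply this to $\psi=g^2$, where $g:=1-h$. By (5.1), for large $C_2$,

$$|g(S)U|^2\ge|g(S)|^2-2s_0/t_{j+1}-C9^r/t_j\ge|g(S)|^2-1/r.$$

Since $|\varphi|=2$ wherever $g\ne0$, (5.3) gives

$$2|g(S)U|=|g(S)\varphi(S)U|\le|g(S)|+\sqrt{6/r}.$$

These two estimates imply $|g(S)|\le(2+\sqrt6)r^{-1/2}$. Returning to (5.3), we get

$$|P_0-\varphi(S)U|\le7r^{-1/2}. \tag{5.5}$$

*Step 4: truncation.* Apply (5.4) to $\varphi$, and obtain $Z$ from $\tilde\varphi(S)$ by deleting the entries of modulus less than $s_0^{-2}$. Then $\|Z\|\le s_0$, each row and column of $Z$ has at most $s_0^3$ nonzero entries, and

$$|\varphi(S)-Z|\le C/t_j+s_0^{-1/2}.$$

Let $m_i$ be numbers witnessing $UU^T-I\in\mathcal W(t_{j+1})$. At most $Nt_{j+1}^{-1/2}$ of them exceed $t_{j+1}^{-1/2}$. Replace the corresponding rows of $U$ by orthonormal vectors orthogonal to the other rows. The new $U$ satisfies the last two assertions of the lemma.

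The two replacements increase the error in (5.5) by at most

$$3^r(C/t_j+s_0^{-1/2})+s_0(3^r+1)t_{j+1}^{-1/4}.$$

This does not exceed $r^{-1/2}$ if $C_2$ is large. ■

**Proof of Theorem 1.1.** Put $r:=\lceil6400/(\kappa\varepsilon^2)\rceil$ and $t_0:=C_3^rD$, with a large absolute constant $C_3$. Suppose that $N\ge t_r$. Take $j$, $Z$ and $U$ from Lemma 5.2, and put

$$s:=\lceil\exp(3t_j^2)\rceil,\qquad K:=s^{12}\le\exp(48t_j^2).$$

Then $8r^{-1/2}\le\varepsilon\sqrt\kappa/10$, $s\ge C_1D/(\kappa\varepsilon)$, and $\|UU^T\|\le9^r\le K$. Since $t_{j+1}=\exp(t_j^3)$, we also have

$$2t_{j+1}^{-1/2}\le K^{-C_*},\qquad N\ge t_{j+1}\ge K^{C_*}.$$

By Lemma 5.1 there is no certificate of order $D$.

So a certificate can exist only if $N<t_r$. From $\log^*t_{j+1}\le\log^*t_j+2$ we then obtain

$$\log^*N\le2r+\log^*t_0\le\log^*D+Cr.$$

This proves Theorem 1.1. ■

**Remark 5.1.** The iterated logarithm enters only through the exponential bound in (5.4). The estimates of Sections 2–4 require only polynomial relations between the parameters. We do not know the right rate in Theorem 1.1.
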